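# Traps in I-FLOP: When Pooling Interventional Data Breaks Order Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The I-FLOP algorithm of Chen and Markham (2026) minimizes a target-filtered pooled score that has no local traps over parent sets. We ask when it has traps over *orders*, and how many. For factorial designs, which include an observational sample plus one single-node experiment, traps can occur exactly when some target has a parent and a child joined by a path avoiding that target. With a single target and $p$ variables, the largest possible number of traps is exactly $\binom{p-1}{\lfloor (p-1)/2\rfloor}-1$. On an open set of models attaining this number, I-FLOP from a random order does no better than guessing, even in the sample limit.

## 1 Introduction

Interventional data refine the Markov equivalence class of a causal DAG to an interventional Markov equivalence class (I-MEC), which the global minimizer of the interventional BIC identifies in large samples (Hauser and Bühlmann, 2012, 2015). In practice the score is minimized by local search, so its local minima matter as well.

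Earlier work on these local minima falls into three groups. The first concerns observational order search by reinsertion, as in BOSS (Andrews et al., 2023) and FLOP (Wienöbst et al., 2026). There, every order fits the distribution perfectly, so a poor order costs only extra edges. The second concerns objectives that distinguish orders through their error variances. Under conditions on these variances, Chang and Kim (2025) rule out strict local optima of the minimum-trace objective. The third concerns interventional scores. Wang et al. (2017) give a seven-node model with two experiments in which a wrong DAG is a local optimum of GIES with limiting probability $1/2$. They restore consistency by changing the score and the search, while Ejaz and Bareinboim (2025) use interventions only after learning the observational class.

I-FLOP (Chen and Markham, 2026) combines reinsertion with the interventional BIC. Its authors prove consistency of parent selection within a fixed order and of exact global minimization. The search over orders lies between these two results. Pooling makes some orders fit better than others, so the search can meet barriers proportional to the sample size. To our knowledge, neither the graphs that admit such barriers nor the number of resulting traps has been determined.

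We make three contributions:

1) For factorial designs, we give a necessary and sufficient graphical condition for traps to be possible. An explicit tree shows that the condition does not extend to one-at-a-time designs.

2) We determine the maximum number of traps for one target, and construct $(p!)^{1-o(1)}$ traps with several targets.

3) We show that one experiment can reduce I-FLOP to guessing, that restarts need not help, and that GIES can have exponentially many false local optima with probability tending to one.

## 2 Preliminaries

Let $G$ be the true DAG on $V$, with $|V|=p$. The structural equation model (SEM) is $X_v=\sum_{u\in\operatorname{Pa}(v)}W_{uv}X_u+\varepsilon_v$, with independent $\varepsilon_v\sim\mathcal N(0,\sigma_v^2)$ and $\sigma_v^2>0$. A *design* is a family $\mathcal I\ni\emptyset$ of target sets with proportions $\pi_I>0$. Its set of *targets* is $T=\bigcup\mathcal I$. Environment $I$ supplies $\pi_IN+O(\sqrt N)$ of the $N$ samples and has covariance $\Sigma^{(I)}$. Put

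$$
\alpha_v=\sum_{I\not\ni v}\pi_I,\qquad \Sigma_v=\frac1{\alpha_v}\sum_{I\not\ni v}\pi_I\Sigma^{(I)},\qquad \Sigma=\sum_{I}\pi_I\Sigma^{(I)}.
$$

For a covariance matrix $M$, let $M(v\mid Z)=M_{vv}-M_{vZ}M_{ZZ}^{-1}M_{Zv}$ be the residual variance of $v$ given $Z$. The *prefix* $\operatorname{Pred}_\tau(v)$ is the set of nodes before $v$ in the order $\tau$. A *reinsertion* moves one node to another position, and two orders related in this way are *neighbors*.

I-FLOP scores each node by the BIC of one regression, pooled over the environments in which that node is not targeted. A sweep visits the nodes in the order held at the start of the sweep. Each node is slid left and then right, and the best position so far is replaced only on strict improvement. Sweeps repeat until nothing improves. Iterated local search (ILS) perturbs the best order, searches again, and keeps the result if it is strictly better.

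Chen and Markham (2026, Section 3.3 and Appendix B) show that, with probability tending to one, every parent set selected for $v$ is the support of the regression of $v$ on its prefix under $\Sigma_v$. The score of an order is therefore

$$
\widehat Q_N(\tau)=\frac N2\Big(Q(\tau)+\sum_v\alpha_v\Big)+O_{\mathbb P}(\sqrt N),\qquad Q(\tau)=\sum_v\alpha_v\log\Sigma_v\big(v\mid\operatorname{Pred}_\tau(v)\big).\tag{1}
$$

They also show that, under interventional faithfulness, exact score minimizers lie in the true I-MEC with probability tending to one (their Section 3.4). We use two further facts from Hauser and Bühlmann (2012). DAGs in one I-MEC have equal scores. Two DAGs are in the same I-MEC exactly when they have the same v-structures and, for each $I\in\mathcal I$, the same skeleton after deleting the edges into $I$.

## 3 Traps: local minima of the pooled order objective

We work under one assumption on the experiments. Proofs are given in Appendix A.

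**Assumption 1 (Randomized hard interventions).** In environment $I$, each $X_t$ with $t\in I$ is replaced by an independent Gaussian variable of variance $s_t>0$.

Since I-FLOP centers each environment, we take all means to be zero. Faithfulness holds for almost all $(W,\sigma^2)$, so almost every model in the open sets constructed below is faithful.

### 3.1 Traps and pooling

Non-targets have $\Sigma_v=\Sigma$. Factorizing $\det\Sigma$ along $\tau$ thus gives

$$
Q(\tau)=\log\det\Sigma+\sum_{t\in T}f_t\big(\operatorname{Pred}_\tau(t)\big),\qquad f_v(Z)=\alpha_v\log\Sigma_v(v\mid Z)-\log\Sigma(v\mid Z),\tag{2}
$$

where $f_v\equiv0$ for $v\notin T$. Many orders are tied, so we count local minima up to ties.

**Definition 1.** A *plateau* is a maximal set of orders that have the same value of $Q$ and are connected by reinsertions within the set. It is *locally minimal* if all its outside neighbors have larger $Q$. A *trap* is a locally minimal plateau that does not minimize $Q$ globally.

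**Lemma 2.** *The minimum of $Q$ is $Q^\star=\sum_v\alpha_v\log\sigma_v^2$, and every topological order of $G$ attains it. If $Q(\tau)=Q^\star$ and $\{t\}\in\mathcal I$, then every $u$ with $W_{ut}\ne0$ precedes $t$, and $X_t$ is independent of its prefix in environment $\{t\}$.*

To distinguish traps from mere ties, we borrow the slack parameter of Wang et al. (2017). *Slack search* visits every order reachable by reinsertions that each raise $\widehat Q_N$ by at most $N^{3/4}$, and returns the best DAG found.

**Proposition 3.** *Started in a trap, both I-FLOP without restarts and slack search return a DAG outside the true I-MEC with probability tending to one.*

Traps are caused by pooling and not by target filtering. Consider the limiting objective obtained by fitting each environment separately, as in the score of Wang et al. (2017).

**Proposition 4.** *For every DAG and design, the objective $\sum_I\pi_I\sum_{v\notin I}\log\Sigma^{(I)}(v\mid\operatorname{Pred}_\tau(v))$ has no traps.*

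### 3.2 A graphical criterion

**Definition 5.** A design on $T$ is *factorial* if $\pi_I=\prod_{t\in I}(1-\alpha_t)\prod_{t\in T\setminus I}\alpha_t$ for all $I\subseteq T$, where $0<\alpha_t<1$. A node $t$ is *bypassed* if a parent and a child of $t$ are joined by a path in the skeleton of $G$ that avoids $t$.

Every design $\{\emptyset,\{t\}\}$ is factorial. The bypassing path may contain colliders.

**Theorem 6.** *Fix $G$ and $T$.*

*(a) Suppose no target is bypassed. For every factorial design on $T$ and all parameters, any order can be turned into a topological order of $G$ by at most $p-1$ reinsertions, none of which increases $Q$. In particular, there are no traps.*

*(b) Suppose some target is bypassed. For any intervention variances, there is a factorial design on $T$ with traps on a nonempty open set of parameters $(W,\sigma^2)$. If $|T|=1$, this holds for every choice of proportions.*

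Thus the triangle $a\to t\to d$, $a\to d$ with one experiment on $t$ can already trap the search. In contrast, no polytree can do so under a factorial design.

**Corollary 7.** *In the setting of Theorem 6(a), and under interventional faithfulness, slack search recovers the true I-MEC from every initial order with probability tending to one.*

### 3.3 The number of traps

Let $p\ge3$, $k=\lfloor(p-1)/2\rfloor$ and $K=\binom{p-1}{k}$.

**Theorem 8.** *Fix a design containing $\{t\}$ for every $t\in T$, and fix the intervention variances.*

*(a) Let $\tau^\star$ be an order in which the $q$ targets split the $n=p-q$ non-targets into blocks of sizes $n_0,\dots,n_q$. On a nonempty open set of parameters for the complete DAG along $\tau^\star$, there are at least*
$$\frac{n!}{n_0!\cdots n_q!}-1$$
*traps.*

*(b) If $|T|=1$, the maximum number of traps over all DAGs and parameters is exactly $K-1$.*

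With $q=\lceil p/\log p\rceil$ evenly spaced targets, part (a) gives $(p!)^{1-o(1)}$ traps.

In the construction, the non-targets are values of a random polynomial whose coefficients have widely separated scales. Any $j$ values reveal essentially the first $j$ coefficients. The score therefore sees how many non-targets precede a target, but hardly which ones. This device adapts threshold secret sharing (Shamir, 1979) and the flat limit of kernel interpolation (Driscoll and Fornberg, 2002).

### 3.4 Consequences for I-FLOP and GIES

In the extremal models, the whole run of I-FLOP can be determined. We assume exact arithmetic.

**Theorem 9.** *Let $\mathcal I=\{\emptyset,\{t\}\}$, with any proportions and intervention variance.*

*(a) On a nonempty open set of models, I-FLOP without restarts, started from a uniformly random order, recovers the true I-MEC with probability tending to $1/K$. On the same models, GIES has at least $K-1$ false strict local optima with probability tending to one.*

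*(b) Fix an initial order and an ILS perturbation rule whose law depends only on the current best order. On a nonempty open set of models, the limiting probability of recovery with $R$ restarts is at most $R/(K-1)$. If the rule can produce fewer than $K-1$ orders from any given order, then with probability tending to one no number of restarts succeeds.*

FLOP's default perturbation makes about $\ln p$ random swaps. It reaches $p^{O(\log p)}$ orders, so the last statement applies to it for large $p$. The recovery guarantee of Chen and Markham (2026) for exact minimizers therefore does not extend to the local search.

## 4 Example: a tree under one-at-a-time interventions

We now show that Theorem 6(a) needs its hypothesis on the design. We use the layout of the simulations of Chen and Markham (2026): one observational and five singleton environments of equal size.

Let $G$ have edges $x_i\to c$ for $i=1,\dots,4$ and $c\to d$, with all weights and noise variances equal to one. The targets are $x_1,\dots,x_4,d$, with common intervention variance $s$. No node is bypassed, and $Q^\star=0$.

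**Proposition 10.** *For all sufficiently small $s>0$, the orders beginning with $c,d$ form a trap.*

The table gives $Q$ at $s=0$ for these orders and all their neighbors. By symmetry, the labels of the sources are irrelevant.

| Order | $Q$ |
|---|---|
| $c\,d\,x\,x\,x\,x$ | **0.0334** |
| $c\,x\,d\,x\,x\,x$ | 0.0339 |
| $c\,x\,x\,d\,x\,x$ | 0.0343 |
| $c\,x\,x\,x\,d\,x$ and $c\,x\,x\,x\,x\,d$ | 0.0345 |
| $x\,c\,d\,x\,x\,x$ | 0.0352 |
| $d$ first, $c$ in position $2,\dots,6$ | 0.351, 0.346, 0.341, 0.333, 0.309 |

By Theorem 6(a), every factorial design on the same five targets removes this trap.

## 5 Conclusion

Under factorial designs, the pooled order objective can have traps exactly when a target is bypassed. A single experiment can create as many traps as Sperner's theorem allows.

The positive result excludes barriers but not ties, so a search that requires strict improvement may still stop on a plateau. The extremal models are dense and nearly collinear, and they say little about typical instances. Theorem 9 does not cover initial orders computed from the data. Finally, a graphical criterion for one-at-a-time designs remains open, and Section 4 shows that it must differ from ours.

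## Appendix A. Proofs of Theoretical Results

### A.1 Proofs of Lemma 2 and Propositions 3 and 4

*Proof of Lemma 2.* The regressions of each $v$ on $\operatorname{Pred}_\tau(v)$ under $\Sigma_v$ define a Gaussian SEM. Let $\widetilde P_I$ be its law under intervention $I$, with the true intervention variances, and let $P_I$ be the true law. The factors of the intervened nodes cancel in the likelihood ratio. Averaging the remaining factors gives
$$2\sum_I\pi_I\,\mathrm{KL}(P_I\,\|\,\widetilde P_I)=Q(\tau)-Q^\star .$$
Hence $Q\ge Q^\star$. For a topological order the regressions are the true equations, so equality holds.

If equality holds, then $\widetilde P_I=P_I$ for all $I$. Under $\widetilde P_{\{t\}}$, the variable $X_t$ is independent of its prefix. Moreover, in either SEM the ratio of the densities in environments $\emptyset$ and $\{t\}$ determines the equation of $t$. The fitted coefficients of $t$ are therefore the true ones, and they are supported on its prefix. ∎

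*Proof of Proposition 3.* By (1), with probability tending to one neither search accepts a move that increases $Q$, so both stay in the trap. A DAG in the true I-MEC has the same score as $G$, so each of its topological orders has $Q=Q^\star$. No such order lies in a trap. ∎

*Proof of Proposition 4.* Up to a constant, the objective is $-\sum_I\pi_I\sum_{t\in I}\log\Sigma^{(I)}(t\mid\operatorname{Pred}_\tau(t))$. Fix a topological order and move the nodes to their positions in it, starting with the last. The moved node has no descendant before it, so its residual variance takes its largest possible value in each environment that targets it. All other prefixes shrink or stay the same. The objective therefore never increases, and it ends at its minimum. ∎

### A.2 Single-target score comparisons

A sample pooled over a factorial design can be written as
$$X_v=\xi_v(L_v+\varepsilon_v)+(1-\xi_v)\eta_v,\qquad L_v=\sum_uW_{uv}X_u .$$
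Here $\xi_v\sim\mathrm{Bernoulli}(\alpha_v)$, $\eta_v\sim\mathcal N(0,s_v)$ and $\varepsilon_v$ are all independent, and $\xi_v=1$ for non-targets. Then $\Sigma=\mathbb E[XX^\top]$ and $\Sigma_v=\mathbb E[XX^\top\mid\xi_v=1]$.

The first lemma is a linear version of the familiar fact that independent intervention indicators can be absorbed into the noise. See Eberhardt (2008) for earlier conditions under which experiments may be pooled.

**Lemma 11.** *Under a factorial design, $\Sigma$ and every $\Sigma_v$ are covariances of linear SEMs on $G$ with uncorrelated errors. Hence $f_y(Z\cup\{x\})=f_y(Z)$ whenever $Z$ d-separates $x$ and $y$.*

*Proof.* The variable $X_v-\alpha_vL_v$ has conditional mean zero given all earlier variables in a topological order. Its variance is
$$\alpha_v\sigma_v^2+(1-\alpha_v)s_v+\alpha_v(1-\alpha_v)\mathbb E L_v^2>0.\tag{3}$$
So $\Sigma$ comes from an SEM with weights $\alpha_vW_{uv}$. For $\Sigma_v$, repeat the argument with $\alpha_v$ replaced by $1$. ∎

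Delete $t$ from the skeleton, and let $U_t$ be the union of the components that contain a parent of $t$. Then $t$ is not bypassed exactly when $U_t$ contains no child of $t$.

**Lemma 12.** *Let the design be factorial and let $t$ be a target that is not bypassed. Let $Z'\subseteq Z\subseteq V\setminus\{t\}$, where $Z'$ contains no descendant of $t$.*

*(i) If $Z$ contains no descendant of $t$ either, then $f_t(Z)\le f_t(Z')$.*

*(ii) If $f_t(Z)<f_t(Z')$, then $\operatorname{Pa}(t)\not\subseteq Z'$, and $f_t(Z\cup\{u\})\le f_t(Z)$ for every $u\in U_t$.*

*Proof.* Write $\alpha=\alpha_t$, $U=U_t$ and $D=V\setminus(U\cup\{t\})$. The set $U$ contains all parents of its members, so $X_U$ is independent of $\xi_t$. Let $C=C(Z)\in[0,\mathbb EL_t^2]$ be the variance of the linear projection of $L_t$ on $X_{Z\cap U}$. It is nondecreasing in $Z$.

Put $m_1=\mathbb E[X_t^2\mid\xi_t=1]$ and $m=\mathbb EX_t^2=\alpha m_1+(1-\alpha)s_t$. The residual variances of $t$ given $Z\cap U$, under $\Sigma_t$ and $\Sigma$ respectively, are
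$$r=m_1-C,\qquad r'=m-\alpha^2C .$$
The ratio $\kappa=r'/r$ increases with $C$ because $m>\alpha^2m_1$. Thus $\kappa\ge m/m_1>\alpha$.

Nodes of $D$ have all their parents in $D\cup\{t\}$. Hence $X_{Z\cap D}=\beta X_t+\rho$, where the random pair $(\beta,\rho)$ is independent of $(X_U,X_t,\xi_t)$, $\mathbb E\rho=0$, and $\operatorname{Cov}\rho$ is positive definite. Put $b=\mathbb E\beta$. The vector $X_{Z\cap D}-bX_t$ is uncorrelated with $(X_U,X_t)$ and has covariance $\operatorname{Cov}\rho+m\operatorname{Cov}\beta$. The same holds given $\xi_t=1$, with $m_1$ in place of $m$. Define
$$J(x)=b^\top(\operatorname{Cov}\rho+x\operatorname{Cov}\beta)^{-1}b,\qquad B=J(m_1),\qquad B'=J(m).$$
Precisions from measurements with uncorrelated errors add, so
$$f_t(Z)=\varphi(C):=\log(1/r'+B')-\alpha\log(1/r+B).$$
The function $\varphi$ depends on $Z$ only through $Z\cap D$. If $Z$ contains no descendant of $t$, then $b=0$, and we call the resulting function $\varphi_0$. We need two properties.

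*First, $\varphi\ge\varphi_0$.* The function $J(x)$ is nonincreasing and $xJ(x)$ is nondecreasing. If $m\le m_1$, then $\kappa B'\ge\alpha B$. If $m>m_1$, then $\kappa B'\ge(m/m_1)B'\ge B$. In both cases, concavity of the logarithm gives
$$\varphi-\varphi_0=\log(1+\kappa rB')-\alpha\log(1+rB)\ge\log(1+\alpha rB)-\alpha\log(1+rB)\ge0 .$$

*Second, once $\varphi'\le0$, it stays so as $C$ increases.* We have
$$\varphi'(C)=\frac{\alpha^2}{r'(1+r'B')}-\frac{\alpha}{r(1+rB)} .$$
This is positive exactly when $r(\alpha B-\kappa^2B')>\kappa-\alpha$. The right side is positive. Lowering $C$ raises $r$ and lowers $\kappa$, which preserves the inequality. This proves the property.

The same criterion with $B=B'=0$ shows that $\varphi_0$ is strictly decreasing, which gives (i).

For (ii), put $C'=C(Z')\le C$. The hypothesis gives $\varphi(C)<\varphi_0(C')\le\varphi(C')$. Hence $C'<C$, so $Z'$ omits a parent. Also, $\varphi'$ is negative somewhere in $(C',C)$, so $\varphi$ is nonincreasing from $C$ onward. Adding $u\in U$ to $Z$ leaves $\varphi$ unchanged and does not lower $C$. ∎

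### A.3 Proofs of Theorem 6 and Corollary 7

*Proof of Theorem 6(a).* We maintain an initial segment $S$ of the order in which no node precedes one of its ancestors. At first, $S$ consists of the first node. It suffices to enlarge $S$ by one node using at most one reinsertion that does not increase $Q$.

For $x\notin S$, let $S_x$ be the part of $S$ before the first descendant of $x$, or all of $S$ if there is none. It contains every ancestor of $x$ in $S$. Inserting $x$ directly after $S_x$ therefore gives a valid longer segment. Call $x$ *ready* if $f_x(S_x)\le f_x(\operatorname{Pred}(x))$. If $x$ is not ready, it is a target. By Lemma 12(ii), it then has a parent outside $S$, and
$$f_x(\operatorname{Pred}(x)\cup\{u\})\le f_x(\operatorname{Pred}(x))\qquad\text{for all }u\in U_x.\tag{4}$$

Set $H_0=V\setminus S$. Let $x_i$ be the earliest node of $H_{i-1}$. If $x_i$ is ready, stop. Otherwise set $H_i=H_{i-1}\cap U_{x_i}$.

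The set $H_i$ is nonempty. Indeed, take a parent $a\notin S$ of $x_i$, so that $a\in U_{x_i}$. For $j<i$, the node $x_i\in U_{x_j}$ is not a child of $x_j$. Hence $a\ne x_j$, and $a$ lies in $U_{x_j}$ along with its neighbor $x_i$. Since $x_i\notin H_i$, the sets shrink strictly, and the process stops at a ready node $x=x_\ell$.

Move $x$ to just after $S_x$. Its own term in (2) does not increase. Every node $y$ that it passes gains $x$ as a predecessor, and there are three cases.

- **$y\in S$.** The new prefix of $y$ contains no descendant of $y$, so Lemma 12(i) applies.
- **$y=x_j$ for some $j<\ell$.** Then $x\in U_y$, so (4) applies.
- **Otherwise.** Since $y$ precedes $x$, it is not in $H_{\ell-1}$. So $y\in H_{j-1}\setminus U_{x_j}$ for some $j<\ell$, and $x_j$ precedes $y$. Every path from $x\in U_{x_j}$ to $y$ passes through $x_j$ and continues to a child of $x_j$. Thus $\operatorname{Pred}(y)$ d-separates $x$ and $y$, and $f_y$ is unchanged by Lemma 11.

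No term of (2) increases. ∎

*Proof of Theorem 6(b).* Let $t$ be a bypassed target, and suppose first that it is the only target. Choose a skeleton cycle that enters $t$ from a parent and leaves to a child, and let $\Omega$ be its node set. Give weight zero to all edges not on the cycle. Then $f_t(Z)$ depends only on $Z\cap\Omega$.

Label the sources $a_1,\dots,a_r$ and the colliders $z_1,\dots,z_r$ of the cycle so that it consists of the directed paths
$$a_i\rightsquigarrow z_i,\quad a_{i+1}\rightsquigarrow z_i\quad(i<r),\qquad a_r\rightsquigarrow z_r,\qquad a_1\rightsquigarrow t\rightsquigarrow z_r .$$
Give the last edge of $t\rightsquigarrow z_r$ weight $b$, and all other cycle edges weight one. Give the sources and $t$ noise variance one, and the other cycle nodes noise variance $\nu$. Up to errors of variance $O(\nu)$, in both environments,
$$X_{z_i}=X_{a_i}+X_{a_{i+1}}\quad(i<r),\qquad X_{z_r}=X_{a_r}+bX_t,$$
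and every non-collider is a copy of a source or of $t$. Put $Z_0=\{z_1,\dots,z_r\}$.

*Proper subsets of $Z_0$ score worse.* At $b=\nu=0$, the variables $X_{z_i}$ are linearly independent and their alternating sum is $X_{a_1}$. For $Z\subseteq Z_0$, we have $f_t(Z)=\varphi_0(C)$. Here $\varphi_0$ is the strictly decreasing function of Appendix A.2, and $C$ is the variance of the projection of $X_{a_1}$ on $X_Z$. Only $Z=Z_0$ gives $C=1$. The covariance of $(X_t,X_{Z_0})$ is nonsingular, so the strict inequalities persist for small $b$ and $\nu$. Fix such a $b\neq0$.

*Proper supersets of $Z_0$ in $\Omega\setminus\{t\}$ score worse.* Such a set $Z$ contains a copy of $t$ or of some $a_i$. In the second case, the displayed equations successively give $X_{a_{i+1}},\dots,X_{a_r}$ and then $X_t$, by the same formulas in both environments. In either case $\Sigma(t\mid Z)=O(\nu)$. On the other hand, the least eigenvalue of $\Sigma_t=\Sigma^{(\emptyset)}$ is at least a constant times $\nu$. Hence
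$$f_t(Z)\ge(1-\alpha_t)\log(1/\nu)-O(1),$$
which exceeds $f_t(Z_0)$ for small $\nu$. Fix such a $\nu>0$.

Let $\mathcal S$ be the set of orders with $\operatorname{Pred}(t)\cap\Omega=Z_0$. A reinsertion changes the prefix of $t$ to a subset or a superset. Every outside neighbor of $\mathcal S$ therefore has $Q>\max_{\mathcal S}Q$. The parent of $t$ on the cycle is not in $Z_0$, so $\min_{\mathcal S}Q>Q^\star$ by Lemma 2.

Both strict inequalities survive small changes to $(W,\sigma^2)$. They also survive adding the other targets $u$ with $\alpha_u$ close to one. Whenever they hold, the plateau of a minimizer of $Q$ over $\mathcal S$ is a trap. ∎

*Proof of Corollary 7.* By (1) and Theorem 6(a), slack search visits a topological order of $G$ with probability tending to one, and there it selects $G$. The exact minimizers lie in the true I-MEC and so have the same score as $G$. The returned DAG is therefore an exact minimizer. ∎

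### A.4 Proof of Theorem 8

*Proof of (a).* **The base model.** Let $Y$ follow the SEM in which every target is adjacent to every other node, with no further edges. Orient the edges along $\tau^\star$, and let all weights and noise variances be one. In environment $\{t\}$, the variable $Y_t$ is positively correlated with every later node. By Lemma 2, an order minimizes the base objective only if every target has its $\tau^\star$-prefix.

**Mixing.** Number the non-targets $1,\dots,n$ along $\tau^\star$. Choose distinct reals $x_1,\dots,x_n$ and nonzero reals $\gamma_1,\dots,\gamma_{n-1}$. Put $P_j(x)=\prod_{l<j}(x-x_l)$ and $\lambda_j=\gamma_1\cdots\gamma_{j-1}$. Define
$$X_t=Y_t\quad(t\in T),\qquad X_i=\sum_{j=1}^n\lambda_jP_j(x_i)\,Y_j\quad(1\le i\le n).$$
This map is triangular and invertible, fixes the targets, and is the same in every environment. Hence $X$ follows a linear Gaussian SEM along $\tau^\star$ with positive noise variances and the same interventions.

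Take distinct non-targets $i_1,\dots,i_m$. For $l\le m$, form the divided difference of $X_{i_1},\dots,X_{i_l}$ at the points $x_{i_1},\dots,x_{i_l}$, and divide it by $\lambda_l$. Since $P_j$ is monic of degree $j-1$, the result is
$$\Delta_l=Y_l+\sum_{j>l}\gamma_l\cdots\gamma_{j-1}\,P_j[x_{i_1},\dots,x_{i_l}]\,Y_j.\tag{5}$$
The variables $\Delta_1,\dots,\Delta_m$ have the same span as $X_{i_1},\dots,X_{i_m}$. They depend polynomially on $\gamma$. Together with the targets, they remain linearly independent even when entries of $\gamma$ vanish. Residual variances depend only on spans, so every $f_t(Z)$ extends continuously to all $\gamma\in\mathbb R^{n-1}$. At $\gamma=0$, any $m$ non-targets act as $Y_1,\dots,Y_m$.

**Counting.** Call an order *aligned* if every target has the same position as in $\tau^\star$. At $\gamma=0$, the sum $\sum_tf_t(\operatorname{Pred}_\tau(t))$ equals its base-model value at the order obtained from $\tau$ by sorting the non-targets. It is therefore strictly smaller at aligned orders than at all others. This persists for small $\gamma$ with nonzero entries. It then persists on a nearby open set of parameters with all weights nonzero.

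A reinsertion between aligned orders can only move a non-target within its block, and by (2) this leaves $Q$ unchanged. Each assignment of the non-targets to the blocks is thus a separate locally minimal plateau. By Lemma 2, only the true assignment is globally minimal. ∎

*Proof of (b).* The lower bound is part (a) with $n_0=k$.

For the upper bound, note that orders with the same $\operatorname{Pred}(t)$ lie in one plateau. Choose one prefix of $t$ from each locally minimal plateau. Suppose two chosen sets satisfy $Z\subsetneq Z'$. Then the orders $(Z,t,Z'\setminus Z,\dots)$ and $(Z,Z'\setminus Z,t,\dots)$ are neighbors in different locally minimal plateaus. Each would have larger $Q$ than the other, which is impossible.

The chosen sets therefore form an antichain of subsets of a $(p-1)$-element set. By Sperner's theorem (Sperner, 1928), such an antichain has at most $K$ members. At least one of the plateaus is globally minimal. ∎

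### A.5 Proof of Theorem 9

We first refine the construction so that the best trap can be placed anywhere.

**Lemma 13.** *Let $A\ne A'$ be $k$-subsets of $V\setminus\{t\}$. There is a nonempty open set of complete-DAG models with $\operatorname{Pa}(t)=A$ such that:*

*(i) $f_t(Z)<f_t(Z')$ whenever $|Z'|<|Z|\le k$ or $k\le|Z|<|Z'|$;*

*(ii) $f_t(A)<f_t(A')<f_t(Z)$ for all other $Z$;*

*(iii) no regression under $\Sigma$ or $\Sigma_t$ has a zero coefficient.*

*Proof.* Use Appendix A.4 with $A=\{1,\dots,k\}$, and write $\alpha=\alpha_t$. The base model is a star. By (3), its pooled covariance comes from the star with weights $\alpha$ into $t$ and noise variance
$$\omega=\alpha+(1-\alpha)s_t+\alpha(1-\alpha)k>\alpha$$
at $t$. Let $g(j)$ be the base value of $f_t(\{1,\dots,j\})$. Then
$$g(k-u)=\alpha\log(1+u)-\log(\omega+\alpha^2u),\qquad g(k+u)=\log(1/\omega+u)-\alpha\log(1+u).$$
The derivatives in $u\ge 0$ have the signs of $s_t+\alpha(k-u)$ and $1-\alpha/\omega+(1-\alpha)u$, respectively. Both are positive on the relevant ranges. So $g$ decreases strictly up to $k$ and increases strictly afterwards.

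Evaluate (5) at $\gamma_k=\delta$, with all other entries of $\gamma$ zero. If $|Z|\ne k$, then $f_t(Z)=g(|Z|)$. If $|Z|=k$, the regressors are $Y_1,\dots,Y_{k-1}$ and $Y_k+\theta Y_{k+1}$, where
$$\theta=\delta\,\ell(Z),\qquad \ell(Z)=P_{k+1}[x_i:i\in Z]=\sum_{i\in Z}x_i-\sum_{i\in A}x_i .$$
In a star with weights $a$ into $t$ and noise variance $w$ at $t$, the residual variance of $t$ given these regressors is
$$\frac{w+\theta^2(a^2+w)}{(1+a\theta)^2+\theta^2(1+w)} .$$
Its logarithm is $\log w-2a\theta+(a^2/w+a^2-w)\theta^2+O(\theta^3)$. Substituting $(a,w)=(1,1)$ for $\Sigma_t$ and $(\alpha,\omega)$ for $\Sigma$ gives
$$f_t(Z)=g(k)+\big(\alpha-\alpha^2+\omega-\alpha^2/\omega\big)\theta^2+O(\theta^3),$$
and the coefficient of $\theta^2$ is positive.

For $k$-sets $Z\notin\{A,A'\}$, the linear form $\ell(Z)$ in $x$ is not a multiple of $\ell(A')$. Choose $x$ so that $\ell(A')=0$ and none of these other forms vanishes. Then perturb $x$ so that its entries are distinct and $0<|\ell(A')|<|\ell(Z)|$ for all such $Z$. For small $\delta>0$, both (i) and (ii) hold. By continuity they hold for nearby $\gamma$ with nonzero entries, and then on an open set of parameters.

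For the complete DAG, the polynomial maps from $(W,\sigma^2)$ to $\Sigma_t$ and to $\Sigma$ are injective, the latter by the proof of Lemma 11. They map between spaces of equal dimension, so their images are open. Hence (iii) fails only on a proper algebraic subset, which we remove. ∎

*Proof of Theorem 9(a).* Take a model from Lemma 13. With probability tending to one, $\widehat Q_N$ respects all strict inequalities of $Q$, and by (iii) all selected parent sets are full prefixes. We work on this event.

The penalty is then the same for all orders. The sample version of (2) shows that $\widehat Q_N(\tau)$ depends on $\tau$ only through $Z=\operatorname{Pred}_\tau(t)$. By (i), each reinsertion step acts as follows.

- The node $t$ moves to position $k+1$.
- A node in $Z$ moves to just after $t$ if $|Z|>k$, and otherwise stays.
- Any other node moves to just before $t$ if $|Z|<k$, and otherwise stays.

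These rules refer only to positions. The final order $\psi(\tau_0)$ is thus obtained from the initial order $\tau_0$ by a permutation of positions that depends only on where $t$ starts. In particular, $\psi$ is the same for all models of Lemma 13.

For uniform $\tau_0$, the final prefix of $t$ is therefore a uniform $k$-set. The output is a complete DAG, and it lies in the true I-MEC exactly when this set is $A$. This has probability $1/K$.

For GIES, consider any of the $K$ classes of complete DAGs in which $t$ has $k$ parents. A move adds, deletes or reverses one edge in a member of the class. No edge can be added. A deletion worsens the limiting fit by (iii). An acyclic reversal exchanges two consecutive nodes, so it either stays in the class or worsens the fit by (i). All $K$ classes are strict local optima, and only one is correct. ∎

*Proof of Theorem 9(b).* Let $\tau_1=\psi(\tau_0)$ and $A'=\operatorname{Pred}_{\tau_1}(t)$. Perturb $\tau_1$, apply $\psi$, and let $\mu$ be the law of the resulting prefix of $t$. None of these objects depends on the model.

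Choose a $k$-set $A\ne A'$ that minimizes $\mu(A)$. Then $\mu(A)\le1/(K-1)$, and $\mu(A)=0$ if fewer than $K-1$ perturbed orders are possible. Apply Lemma 13 to this pair. By (ii), the order $\tau_1$ remains the best one until some restart ends with prefix $A$. Each restart does so with probability $\mu(A)$, and a union bound finishes the proof. The event used in part (a) does not depend on $R$, so the conclusion for $\mu(A)=0$ holds for all $R$ at once. ∎

### A.6 Proof of Proposition 10

Take $s=0$. The pooled matrices remain positive definite because each includes the observational environment. The sources are uncorrelated. Let $x$ and $x'$ be distinct sources. Averaging over the environments gives the following entries.

| | $xx$, $xc$ | $x'x'$, $x'c$ | $xd$ | $x'd$ | $cc$ | $cd$ | $dd$ |
|---|---|---|---|---|---|---|---|
| $\Sigma$ | $5/6$ | $5/6$ | $2/3$ | $2/3$ | $13/3$ | $7/2$ | $13/3$ |
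| $\Sigma_x$ | $1$ | $4/5$ | $4/5$ | $3/5$ | $22/5$ | $17/5$ | $21/5$ |

Let $S$ be a set of $i$ sources that does not contain the response. Taking Schur complements gives $\Sigma_x(x\mid S)=1$ and

$$\Sigma_x(x\mid S,c)=\frac{17-4i}{22-4i},\qquad \Sigma_x(x\mid S,d)=\frac{356-45i}{420-45i},\qquad \Sigma_x(x\mid S,c,d)=\frac{2672-629i}{3460-630i},$$

$$\Sigma(c\mid S)=\frac{26-5i}{6},\qquad \Sigma(c\mid S,d)=\frac{1175-226i}{780-96i}.$$

Also, $\Sigma_d(d\mid\emptyset)=26/5$, and $\Sigma_d(d\mid Z)=1$ whenever $c\in Z$. Substituting into (1), with $\alpha_c=1$ and $\alpha_x=\alpha_d=5/6$, gives the table in Section 4.

The orders beginning with $c,d$ are tied by symmetry for every $s$. At $s=0$, their value is strictly below that of every outside neighbor and strictly above $Q^\star=0$. By continuity, the same holds for small $s>0$. ∎
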